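\documentclass[12pt]{article}
\usepackage[margin=25truemm,bottom=30truemm]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{A}
\numberwithin{equation}{section}

\newcommand{\inp}{\xrightarrow{\mathrm{p}}}
\newcommand{\ind}{\xrightarrow{\mathrm{d}}}
\newcommand{\Aref}[1]{(A\ref{#1})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\dn}{\mathfrak{d}_{n}}
\newcommand{\ff}{\bm{f}}
\newcommand{\ve}{\varepsilon}

\title{Adaptive Bayes estimator without identifiability conditions for jump-diffusions under small noise asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drift estimation from discrete observations of a multidimensional stochastic differential equation whose Wiener and compound Poisson noises have a small size $\ve$, while the Poisson intensity $\lambda$ diverges. The usual theory asks the limiting differential equation to identify the drift parameter, with nonsingular Fisher information. We remove both requirements for every real analytic model. The jumps act as an input that explores the drift away from the limit path, and finitely many explicit derivatives of the drift at the initial point decide exactly which parameter values can be distinguished. When $\lambda$ is a rational power of $\ve$, the adaptive Bayes estimator attains the optimal rate for every analytic function of the parameter at every true value, singular or not. At generic values where the parameter can be estimated consistently, we prove local asymptotic mixed normality, a Bernstein--von Mises theorem and asymptotic efficiency.
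\end{abstract}

\noindent{\it Key words:} Jump-diffusion process; small noise asymptotics; identifiability; singular model; Bayesian inference; local asymptotic mixed normality.\\
{\it MSC2020:} \textbf{Primary 62M05}; Secondary 62F12, 62F15, 93B30.

\section{Introduction}
Let $X=(X_t)_{t\in[0,1]}$ be the $\R^m$-valued solution of
\begin{align}
dX_t=a(X_t,\mu_0)\,dt+\ve\, b(X_t,\sigma_0)\,dW_t+\ve\, c(X_{t-})\,dJ^\lambda_t,\qquad X_0=x_0. \label{sde}
\end{align}
Here $W$ is an $m$-dimensional Wiener process, $\ve>0$ is known, and $\mu_0\in\Theta\subset\R^d$ and $\sigma_0\in\Sigma\subset\R^{d'}$ are unknown. The process
\begin{align*}
J^\lambda_t=\sum_{i=1}^{N^\lambda_t}V_i
\end{align*}
is an $\R^r$-valued compound Poisson process with intensity $\lambda$, independent of $W$. The $m\times r$ matrix $c$ may have any rank. Neither $c$ nor the law of $V_1$ has to be known. We observe $X$ at the times $t_k=k/n$ and estimate $\mu_0$ as $n\to\infty$, $\ve\to0$ and $\lambda\to\infty$, in a regime where $X$ converges to the solution of
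\begin{align}
\frac{d}{dt}x_t(\mu)=a(x_t(\mu),\mu),\qquad x_0(\mu)=x_0, \label{ode}
\end{align}
with $\mu=\mu_0$.

Estimation under small Wiener noise is treated by Kutoyants \cite{Ku}, S{\o}rensen and Uchida \cite{SU} and Gloter and S{\o}rensen \cite{GS}, and under small L\'evy noise by Long, Shimizu and Sun \cite{LSS}. Kobayashi and Shimizu \cite{KS} introduced the scheme $\lambda\to\infty$ in order to estimate the jump law. For $m=1$, Suzuki, Wakamatsu and Shimizu \cite{SWS} obtained the asymptotic normality of adaptive Bayes estimators in this scheme, following Yoshida \cite{Y} and Ogihara and Yoshida \cite{OY}. The normal limits for the drift in the small noise literature have the rate $\ve$. They rest on the assumption that the single curve \eqref{ode} determines $\mu$ and that the Fisher information along this curve is nonsingular; in \cite{SWS} these are the conditions (A5) and (A10).

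This assumption fails for a system that starts at rest, and for any parameter that acts only outside an invariant set containing $x_0$. If $\lambda$ stays bounded, nothing can be done. Indeed, two drifts with the same limit path differ by $O_p(\ve)$ along $X$, so their laws are contiguous by Girsanov's theorem. A diverging intensity changes this. The jumps displace the path by an amount of order at least $\ve\sqrt\lambda$, but they can be filtered out of the increments, and the noise that remains has order $\ve$. The jumps therefore perform an experiment on the drift. We determine exactly what this experiment reveals, for an arbitrary analytic family of drifts.

\begin{itemize}
\item We construct an explicit map $F_n:\Theta\to\R^\nu$ from finitely many derivatives of $a$ and $c$ at $x_0$. Two sequences of parameter values are contiguous if $\ve^{-1}|F_n(\mu_n)-F_n(\mu_n')|$ is bounded, even when the whole path is observed. They can be told apart from the discrete data if this quantity diverges (Theorem \ref{thm1}).
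\item Let $\lambda$ be a rational power of $\ve$. At every true value, every analytic function $\psi(\mu)$ has an optimal rate $\ve^\kappa$ with $\kappa\ge0$ rational. The adaptive Bayes estimator attains it without knowledge of $\kappa$ or $F_n$ (Theorem \ref{thm2}).
\item At generic values where $\mu$ can be estimated consistently, this estimator is asymptotically mixed normal and efficient (Theorem \ref{thm3}).
\item Suppose that the jumps are centred. If $\mu$ could be identified by steering the system $\dot x=a(x,\mu)+c(x)z_t$ with inputs $z$ of our choice, then it can be estimated from one uncontrolled path as soon as $\ve^{k_*-1}\lambda^{k_*/2}\to\infty$, for an explicit integer $k_*$. This threshold is sharp when $c$ is constant or has rank $m$ (Theorem \ref{thm4}).
\end{itemize}
The jumps can also do harm. In Section \ref{ex3}, a parameter that the limit path does identify cannot be estimated at the rate $\ve$. Throughout, $\sigma$ and the jump characteristics are nuisance parameters, and we impose no identifiability condition on them.

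Several ideas come from other fields. The map $F_n$ is an It\^o version of the generating series of a control system (Fliess \cite{F}), which Walter and Lecourtier \cite{WL} used to test structural identifiability. Sussmann \cite{Su} proved that one generic input distinguishes whatever can be distinguished in an analytic system. Browning et al.\ \cite{B} observed that intrinsic noise can improve identifiability. These works do not give rates for one path under vanishing noise. Posterior integrals in singular models with independent observations were analysed by Watanabe \cite{W} through resolution of singularities, and we adapt that method to a family that degenerates with $\ve$. The description of rates by a modulus of continuity is due to Donoho and Liu \cite{DL}. Our key estimate combines ascending chains of ideals, as used for ordinary differential equations by Novikov and Yakovenko \cite{NY}, with a short time stochastic Taylor expansion in the manner of Kusuoka and Stroock \cite{KuS}. The comparison with an ``ideal'' contrast function follows \cite{SWS}.

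Section 2 contains the notation and the assumptions. Section 3 defines the estimator, states the theorems and computes examples. Section 4 states the lemmas, and Section 5 proves first the theorems and then the lemmas.

\section{Assumptions and notations}
\subsection{Notations}
\begin{itemize}
\item The numbers $\ve$ and $\lambda$ depend on $n$, and limits are taken as $n\to\infty$. We put
\begin{align*}
\bar v:=\E[V_1],\qquad \delta:=\ve\lambda\bar v\in\R^r,\qquad \eta:=\ve\sqrt\lambda .
\end{align*}
Thus $\delta$ is the mean of $\ve J^\lambda_1$ and $\eta$ is the size of its fluctuation.

\item We write $S:=bb^\top$, $\Delta_kX:=X_{t_k}-X_{t_{k-1}}$ and $Q[y^{\otimes2}]:=y^\top Qy$. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants that do not depend on $n$ or on the running variables.

\item $\Pb_\mu$ is the law of the whole path $X$ when $\mu_0$ is replaced by $\mu$ in \eqref{sde}.

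\item Let $c_1,\dots,c_r$ be the columns of $c$. The following operators act componentwise on functions of $x$:
\begin{align*}
\Lc_0^\mu:=\big(a(x,\mu)+c(x)\delta\big)\cdot\nabla+\frac{\eta^2}{2}\sum_{j=1}^r\nabla^2[c_j(x)^{\otimes2}],\qquad
\Lc_j^\mu=\Lc_j:=\eta\,c_j(x)\cdot\nabla\quad(1\le j\le r).
\end{align*}

\item A word is a finite, possibly empty, sequence $w=j_1\cdots j_l$ of letters from $\{0,\dots,r\}$. Its weight $\|w\|$ is obtained by counting $2$ for each zero and $1$ for each other letter. We set $\Lc_w^\mu:=\Lc^\mu_{j_1}\cdots\Lc^\mu_{j_l}$ and
\begin{align*}
f_w(x,\mu,\mu',\delta,\eta):=\Lc_w^{\mu'}\big(a(\cdot,\mu)-a(\cdot,\mu')\big)(x).
\end{align*}

\item Given an integer $N\ge0$, we define two vectors of the same dimension $\nu$:
\begin{align*}
\ff:=(f_w)_{\|w\|\le N},\qquad F_n(\mu):=\big(\Lc^\mu_w a(\cdot,\mu)(x_0)\big)_{\|w\|\le N}.
\end{align*}
The vector $F_n(\mu)$ depends on $n$ only through $(\delta,\eta)$, and it is a polynomial in these variables.
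\end{itemize}

\subsection{Assumption}
\begin{assum}\label{a1}
$\Theta$ and $\Sigma$ are compact boxes with nonempty interior. The functions $a,b,c$ are smooth and bounded together with all their derivatives, and $S$ is uniformly positive definite.
\end{assum}

\begin{assum}\label{a2}
There is a compact set $K\subset\R^m$, whose interior contains $x_t(\mu)$ for all $t\in[0,1]$ and $\mu\in\Theta$, such that $a$ is real analytic near $K\times\Theta$ and $c$ is real analytic near $K$.
\end{assum}

\begin{assum}\label{a3}
The law of $V_1$ does not depend on $n$, it has moments of all orders, and $\E[V_1V_1^\top]$ is the identity matrix.
\end{assum}

\begin{assum}\label{a4}
$\ve\to0$, $\lambda\to\infty$, $\delta\to0$, $\eta\to0$, $1/(n\ve^2)=O(1)$, and $\lambda=o(n^\rho)$ for a given $\rho\in(0,1/2)$.
\end{assum}

\begin{assum}\label{a5}
$\lambda=\lambda_0\ve^{-\gamma}$ with $\lambda_0>0$ and $\gamma$ rational. The prior density $\pi$ is continuous and positive on $\Theta$.
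\end{assum}

\begin{rem}
The path stays in $K$ with probability tending to one. Unbounded coefficients, such as those in Section 3.2, may therefore be modified outside a neighbourhood of $K$. The last condition in \Aref{a3} is a normalization, obtained by changing $c$ and $r$. The asymptotic scheme of \cite{SWS} satisfies \Aref{a4} when $\rho$ is close to $1/2$. Together, \Aref{a4} and \Aref{a5} allow $0<\gamma<1$ if $\bar v\ne0$ and $0<\gamma<2$ if $\bar v=0$.
\end{rem}

Put $\mathcal K:=K\times\Theta^2\times\{|\delta|\le1,\ |\eta|\le1\}$. We call $N$ \emph{admissible} if for every word $w$ there is a smooth, compactly supported matrix function $C_w$ such that
\begin{align}
f_w=C_w\ff\quad\text{on }\mathcal K. \label{adm}
\end{align}
Lemma \ref{algebra} shows that an admissible $N$ always exists. We fix one and define the pseudometric
\begin{align*}
\dn(\mu,\mu'):=\ve^{-1}|F_n(\mu)-F_n(\mu')|.
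\end{align*}
The same lemma and \eqref{adm} give, for every fixed word $w$,
\begin{align}
|f_w(x_0,\mu,\mu',\delta,\eta)|\lesssim|\ff(x_0,\mu,\mu',\delta,\eta)|\asymp\ve\,\dn(\mu,\mu'). \label{compare}
\end{align}
Hence another admissible $N$ changes $\dn$ by bounded factors only.

\section{Main results}
\subsection{Main theorem}
We use the part of the threshold contrast function of \cite{KS,SWS} that depends on $\mu$. With $C_k:=\{|\Delta_kX|\le\ve n^{-\rho}\}$, it is
\begin{align*}
\Psi_n(\mu,\sigma):=-\frac{n}{2\ve^2}\sum_{k=1}^nS^{-1}(X_{t_{k-1}},\sigma)\Big[\Big(\Delta_kX-\frac1na(X_{t_{k-1}},\mu)\Big)^{\otimes2}\Big]\bm 1_{C_k}.
\end{align*}
Let $\Pi_n(d\mu\mid\sigma)$ be the probability measure on $\Theta$ proportional to $\exp\{\Psi_n(\mu,\sigma)\}\pi(\mu)\,d\mu$. The estimator is built in three steps.

First, fix any $\sigma^\star\in\Sigma$ and put
\begin{align*}
\widehat a(x):=\int_\Theta a(x,\mu)\,\Pi_n(d\mu\mid\sigma^\star),\qquad
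\widehat e_k:=\ve^{-1}\Big(\Delta_kX-\frac1n\widehat a(X_{t_{k-1}})\Big)\bm 1_{C_k}.
\end{align*}
We average the drift rather than the parameter, because the posterior may concentrate near a set that is not convex. Second, let $\widehat\sigma_n$ be a measurable minimizer over $\Sigma$ of $\sum_k|n\widehat e_k\widehat e_k^\top-S(X_{t_{k-1}},\sigma)|^2$. Third, for $\psi:\Theta\to\R$ define the adaptive Bayes estimator and the posterior variance by
\begin{align*}
\widehat\psi_n:=\int_\Theta\psi(\mu)\,\Pi_n(d\mu\mid\widehat\sigma_n),\qquad
\widehat s_n^{\,2}:=\int_\Theta\big(\psi(\mu)-\widehat\psi_n\big)^2\,\Pi_n(d\mu\mid\widehat\sigma_n).
\end{align*}

The first theorem says that $\dn$ is the statistical distance of the model.

\begin{thm}\label{thm1}
Suppose \Aref{a1}--\Aref{a4}.
\begin{itemize}
\item[(i)] For every $\epsilon'>0$ there is $C>0$ with the following property. For all large $n$ and every $\mu_0\in\Theta$, with $\Pb_{\mu_0}$-probability at least $1-\epsilon'$,
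\begin{align}
-C-C\,\dn(\mu,\mu_0)^2\le\Psi_n(\mu,\sigma)-\Psi_n(\mu_0,\sigma)\le C-C^{-1}\dn(\mu,\mu_0)^2 \label{sandwich}
\end{align}
for all $(\mu,\sigma)\in\Theta\times\Sigma$ simultaneously.
\item[(ii)] Let $\mu_n,\mu_n'\in\Theta$. If $\dn(\mu_n,\mu_n')$ is bounded, then $\Pb_{\mu_n}$ and $\Pb_{\mu_n'}$ are mutually contiguous. If $\dn(\mu_n,\mu_n')\to\infty$, then both error probabilities of the test that compares $\Psi_n(\mu_n,\sigma^\star)$ with $\Psi_n(\mu_n',\sigma^\star)$ tend to zero.
\end{itemize}
\end{thm}

Now fix $\mu_0$. We call $(\mu_n)$ a \emph{local sequence} if $\dn(\mu_n,\mu_0)$ is bounded. By Theorem \ref{thm1}, these are exactly the sequences contiguous to $\mu_0$. Let $\psi$ be a nonconstant function on $\Theta$ that is real analytic near $\Theta$, for instance a coordinate, and put
\begin{align*}
\omega_n(t):=\max\{|\psi(\mu)-\psi(\mu_0)|:\mu\in\Theta,\ \dn(\mu,\mu_0)\le t\}.
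\end{align*}

\begin{thm}\label{thm2}
Suppose \Aref{a1}--\Aref{a5}, and let $\mu_0$ be any point of $\Theta$. There is a rational number $\kappa\ge0$ such that $\omega_n(t)\asymp\ve^\kappa$ for each sufficiently large $t$, and the following hold.
\begin{itemize}
\item[(i)] For every $l\in\mathbb N$, $\ \sup_{\sigma}\int_\Theta\dn(\mu,\mu_0)^l\,\Pi_n(d\mu\mid\sigma)=O_p(1)$ under $\Pb_{\mu_0}$.
\item[(ii)] For every local sequence, $\widehat\psi_n-\psi(\mu_n)=O_p(\ve^\kappa)$ under $\Pb_{\mu_n}$.
\item[(iii)] There is a local sequence such that no estimator of $\psi$, even one that uses the whole path, has error $o_p(\ve^\kappa)$ under both $\Pb_{\mu_0}$ and $\Pb_{\mu_n}$.
\end{itemize}
\end{thm}

For limit distributions we consider the case in which the whole parameter can be estimated:
\begin{align}
\text{for every $M>0$, the diameter of $\{\mu\in\Theta:\dn(\mu,\mu_0)\le M\}$ tends to zero.}\tag{E}\label{E}
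\end{align}
By Theorem \ref{thm1}, an estimator of $\mu$ that is consistent along all local sequences exists if and only if \eqref{E} holds. Any maximizer of $\Psi_n(\cdot,\sigma^\star)$ is then such an estimator.

\begin{thm}\label{thm3}
Suppose \Aref{a1}--\Aref{a5}. There are a subvector $F_n^\circ$ of $F_n$ of length $d$ and an analytic function $Z\not\equiv0$ on $\Theta$ with the following properties. Let $\mu_0$ be an interior point that satisfies $Z(\mu_0)\ne0$ and \eqref{E}, and put
\begin{align*}
v_n(\mu):=\ve^{-1}\big(F_n^\circ(\mu)-F_n^\circ(\mu_0)\big).
\end{align*}
\begin{itemize}
\item[(i)] For each $v\in\R^d$ there is a local sequence with $v_n(\mu_n)=v$ for large $n$. For every local sequence, under $\Pb_{\mu_0}$,
\begin{align*}
\log\frac{d\Pb_{\mu_n}}{d\Pb_{\mu_0}}=\xi_n^\top v_n(\mu_n)-\frac12\Ic_n[v_n(\mu_n)^{\otimes2}]+o_p(1),\qquad(\xi_n,\Ic_n)\ind(\Ic^{1/2}\zeta,\Ic).
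\end{align*}
Here $\Ic$ is an almost surely positive definite random matrix and $\zeta$ is an independent standard normal vector.
\item[(ii)] The total variation distance between the law of $v_n(\mu)$ under $\Pi_n(d\mu\mid\widehat\sigma_n)$ and $\mathcal N(\Ic_n^{-1}\xi_n,\Ic_n^{-1})$ tends to zero in probability.
\item[(iii)] There is a vector $\ell\ne0$ such that, under $\Pb_{\mu_n}$ for every local sequence,
\begin{align*}
\ve^{-\kappa}\big(\widehat\psi_n-\psi(\mu_n)\big)\ind\ell^\top\Ic^{-1/2}\zeta,\qquad
\frac{\widehat\psi_n-\psi(\mu_n)}{\widehat s_n}\ind\mathcal N(0,1).
\end{align*}
\item[(iv)] Let $L:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Any estimators $\psi_n^*$ based on the whole path satisfy
\begin{align*}
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\dn(\mu,\mu_0)\le M}\E_\mu\big[L\big(\ve^{-\kappa}|\psi_n^*-\psi(\mu)|\big)\big]\ge\E\big[L\big(|\ell^\top\Ic^{-1/2}\zeta|\big)\big],
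\end{align*}
and equality holds for $\widehat\psi_n$.
\end{itemize}
\end{thm}

\begin{rem}
The proof of Lemma \ref{coordinates} computes $F_n^\circ$, $Z$, $\kappa$ and $\ell$ from minors of the Jacobian matrix of $(F_n,\psi)$. The matrix $\Ic$ is a quadratic functional of the solution of a linear stochastic differential equation. It can be random although the limit path is deterministic, because it retains the Gaussian fluctuation of the jumps. None of these objects is needed to form a confidence interval from (iii).
\end{rem}

Finally we give a criterion for \eqref{E}. Put $D_0:=a(\cdot,\mu_0)\cdot\nabla$ and $D_j:=c_j\cdot\nabla$, and define $D_w$ by composition. Let $k(\mu)\in\{0,1,\dots,\infty\}$ be the smallest number of nonzero letters in a word $w$ with
\begin{align*}
D_w\big(a(\cdot,\mu)-a(\cdot,\mu_0)\big)(x_0)\ne0 .
\end{align*}

\begin{thm}\label{thm4}
Suppose \Aref{a1}--\Aref{a4}, and let $k(\mu)<\infty$ for every $\mu\ne\mu_0$. Then $k_*:=\sup_{\mu\ne\mu_0}k(\mu)$ is finite, and \eqref{E} holds if
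\begin{align}
\ve^{k_*-1}\lambda^{k_*/2}\to\infty. \label{threshold}
\end{align}
If $\bar v=0$, and $c$ is constant or $c(x_0)$ has rank $m$, then \eqref{threshold} is also necessary for \eqref{E}.
\end{thm}

\begin{rem}
The classical identifiability condition is $k_*=0$. If $k_*=1$, then \eqref{threshold} only asks that $\lambda\to\infty$. Finiteness of $k(\mu)$ is the generating series criterion \cite{F,WL} for some input $z$ to distinguish $\mu$ from $\mu_0$ in the system $\dot x=a(x,\mu)+c(x)z_t$.

If $c(x_0)$ has rank $m$, then $k(\mu)$ is the order to which $g=a(\cdot,\mu)-a(\cdot,\mu_0)$ vanishes along the limit path. Indeed, $D_0$ does not lower this order, each $D_j$ lowers it by at most one, and $D_0^lD_{j_1}\cdots D_{j_k}g(x_0)$, $l\ge0$, are the derivatives at $t=0$ of the analytic function $D_{j_1}\cdots D_{j_k}g(x_t(\mu_0))$. In this case, with centred jumps and $\gamma$ close enough to $2$, the parameter can be estimated in every family whose members differ as vector fields near $x_0$.
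\end{rem}

\subsection{Examples}
We compute $\dn$ by means of \eqref{compare}. In each example $\mu_0$ is an interior point.

\subsubsection{A system started at rest}
Let $m=r=1$, $c=1$, $x_0=0$ and $a(x,\mu)=\sum_{k\ge1}a_k(\mu)x^k$ near $0$. The limit path is zero for every $\mu$, so it carries no information. Put $g_k:=a_k(\mu)-a_k(\mu_0)$. Let $\tau:=\eta$ if $\bar v=0$ and $\tau:=\delta$ otherwise. By (Q1) in Section 5.1, there is $k_0$ such that $|g_k|\lesssim\sum_{j\le k_0}|g_j|$ for each $k$. We claim that
\begin{align*}
\dn(\mu,\mu_0)\asymp\ve^{-1}\sum_{k\le k_0}|\tau|^k|g_k|.
\end{align*}
In the variable $y=x/\tau$, the coefficients of $\Lc_0^{\mu_0}$ and $\Lc_1$ have bounded derivatives at $0$, which gives the upper bound. If $\bar v=0$, then $\Lc_1=\partial_y$. Otherwise $\Lc_0^{\mu_0}$ tends to $(1+a_1(\mu_0)y)\partial_y$. In both cases the first $k_0$ powers of the limit operator give an invertible triangular system for the numbers $\tau^kg_k$, and this gives the lower bound.

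For the Ornstein--Uhlenbeck process simulated in \cite{SWS}, but started at $0$, the optimal error is therefore of order $\lambda^{-1}$. With centred jumps it is of order $\lambda^{-1/2}$.

For the Michaelis--Menten drift $a=-\mu_1x/(\mu_2+x)$, with $\Theta\subset(0,\infty)^2$ and positive jumps, we have $k_0=2$. The ratio $\mu_1/\mu_2$ has optimal error $\lambda^{-1}$. The parameter $\mu_2$ can be estimated consistently if and only if $\ve\lambda^2\to\infty$, and its optimal error is then $(\ve\lambda^2)^{-1}$.

\subsubsection{Linear systems}
Let $a(x,\mu)=\mu x$, where $\mu$ is an $m\times m$ matrix, and let $c$ be constant. For $g=(\mu-\mu_0)x$ we have
\begin{align*}
D_0^lg(x_0)=(\mu-\mu_0)\mu_0^lx_0,\qquad D_jD_0^lg=(\mu-\mu_0)\mu_0^lc_j .
\end{align*}
The limit path identifies $\mu_0$ only if the vectors $\mu_0^lx_0$ span $\R^m$. This fails for every $x_0$ when $\mu_0$ has an eigenspace of dimension two. By Theorem \ref{thm4}, it is enough that the vectors $\mu_0^lx_0$ and $\mu_0^lc_j$ together span $\R^m$, however slowly $\lambda$ diverges.

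\subsubsection{Loss of the classical rate}\label{ex3}
Write $x=(y,z)\in\R^2$. Let $a=(1+\mu_1y+\mu_2z,\ z^2)^\top$, $c=(0,1)^\top$, $x_0=0$, $\mu_0=0$ and $\bar v\ne0$. The limit path identifies $\mu_1$ but not $\mu_2$. At $x_0$, the first components of $f_0$, $f_1$ and $f_{000}$ are $\mu_1+\delta\mu_2$, $\eta\mu_2$ and $2\delta^2\mu_2$. Every other component of any $f_w(x_0)$ is zero or has the form $\mu_2\Lc^{\mu_0}_{w'}(z^2)(0)=O((\eta+\delta^2)|\mu_2|)$. Hence
\begin{align*}
\dn(\mu,0)\asymp\ve^{-1}\big(|\mu_1+\delta\mu_2|+(\eta+\delta^2)|\mu_2|\big).
\end{align*}
The exponents of Theorem \ref{thm2} are
\begin{align*}
\kappa=\max\{1-\gamma/2,\ \gamma\}\ \text{ for }\mu_1,\qquad \kappa=\max\{\gamma/2,\ 2\gamma-1\}\ \text{ for }\mu_2 .
\end{align*}
Both change their form at $\gamma=2/3$. The exponent for $\mu_1$ is not monotone in $\gamma$, and it is smaller than the classical value $1$ for all $\gamma\in(0,1)$.

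\section{Lemma}
Lemmas \ref{algebra}--\ref{ideal} use \Aref{a1}--\Aref{a4}. The last two lemmas also use \Aref{a5}.

\begin{Lemma}\label{algebra}
An admissible $N$ exists, and every admissible $N$ has the following properties.
\begin{enumerate}
\item[(1)] There are smooth $\nu\times\nu$ matrix functions $A_0,\dots,A_r$ of $(x,\mu,\mu',\delta,\eta)$, bounded together with their derivatives, such that $\Lc_j^{\mu'}\ff=A_j\ff$ on $\mathcal K$. Moreover $(A_jy)_w=y_{jw}$ for all $y\in\R^\nu$ whenever $\|jw\|\le N$.
\item[(2)] $\ff(x_0,\mu,\mu',\delta,\eta)=T\,(F_n(\mu)-F_n(\mu'))$, where the matrix $T$ is analytic in $(\mu,\mu',\delta,\eta)$ and has determinant one.
\end{enumerate}
\end{Lemma}

From now on we take $\mu'=\mu_0$ in $\ff$, $A_j$ and $T$, and we suppress the arguments $\mu_0,\delta,\eta$. Put $B^{\lambda,0}_t:=t$ and
\begin{align*}
(B_t^{\lambda,1},\dots,B_t^{\lambda,r})^\top:=\lambda^{-1/2}(J_t^\lambda-\lambda\bar vt).
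\end{align*}
Let $\Phi(\mu)$ be the matrix solution of
\begin{align}
d\Phi_t(\mu)=\sum_{j=0}^rA_j(X_{t-},\mu)\,\Phi_{t-}(\mu)\,dB^{\lambda,j}_t,\qquad\Phi_0(\mu)=\mathrm{Id}. \label{Phi}
\end{align}
Let $P:\R^\nu\to\R^m$ select the block of the empty word, and define
\begin{align*}
&\Xi_t(\mu):=P\,\Phi_t(\mu)\,T(\mu),&& h_t(\mu):=\ve^{-1}\big(a(X_t,\mu)-a(X_t,\mu_0)\big),\\
&u_n(\mu):=\ve^{-1}\big(F_n(\mu)-F_n(\mu_0)\big),&&\Omega_n:=\{X_t\in K\text{ for all }t\in[0,1]\}.
\end{align*}
Thus $|u_n(\mu)|=\dn(\mu,\mu_0)$. All bounds and all convergences in probability in Lemmas \ref{representation}--\ref{ideal} are uniform in the true value $\mu_0\in\Theta$.

\begin{Lemma}\label{representation}
We have $\sup_t|X_t-x_t(\mu_0)|\inp0$, and so $\Pb(\Omega_n)\to1$. There is an adapted process $R(\mu)$ with $R(\mu_0)=0$ such that, on $\Omega_n$,
\begin{align*}
h_t(\mu)=\Xi_t(\mu)u_n(\mu)+R_t(\mu)\qquad\text{for all $t$ and $\mu$.}
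\end{align*}
For $Y\in\{\Phi,\Xi,R\}$ and $p\ge2$,
\begin{align*}
\Big\|\sup_t|Y_t(\mu)|\Big\|_p\lesssim1,\quad
\Big\|\sup_t|Y_t(\mu)-Y_t(\tilde\mu)|\Big\|_p\lesssim|\mu-\tilde\mu|,\quad
\|Y_t(\mu)-Y_{t'}(\mu)\|_2\lesssim|t-t'|^{1/2}.
\end{align*}
\end{Lemma}

The next lemma replaces the identifiability and nondegeneracy assumptions.

\begin{Lemma}\label{nondegenerate}
For every $\epsilon'>0$ there is $\chi>0$ such that, for all large $n$,
\begin{align*}
\Pb\bigg(\inf_{\mu\in\Theta}\,\inf_{|y|=1}\int_0^1|\Xi_t(\mu)y|^2\,dt\ge\chi\bigg)\ge1-\epsilon'.
\end{align*}
\end{Lemma}

Let $H_t(\mu):=(\Xi_t(\mu),R_t(\mu))$, an $m\times(\nu+1)$ matrix, and let $\bar u_n:=(u_n^\top,1)^\top$. We define the ideal contrast function by
\begin{align*}
\tilde\Psi_n(\mu,\sigma)&:=\bar\Delta_n(\mu,\sigma)^\top\bar u_n(\mu)-\frac12\bar\Gamma_n(\mu,\sigma)[\bar u_n(\mu)^{\otimes2}],\\
\bar\Delta_n(\mu,\sigma)&:=\int_0^1H_t(\mu)^\top S^{-1}(X_t,\sigma)\,b(X_t,\sigma_0)\,dW_t,\\
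\bar\Gamma_n(\mu,\sigma)&:=\int_0^1H_t(\mu)^\top S^{-1}(X_t,\sigma)\,H_t(\mu)\,dt .
\end{align*}
Let $\Delta_n^0$ consist of the first $\nu$ entries of $\bar\Delta_n(\mu_0,\sigma_0)$, and let $\Gamma_n^0$ be the upper left $\nu\times\nu$ block of $\bar\Gamma_n(\mu_0,\sigma_0)$.

\begin{Lemma}\label{ideal}
The $1/2$-H\"older norms of $\bar\Delta_n$ and $\bar\Gamma_n$ on $\Theta\times\Sigma$ are $O_p(1)$, and the following hold.
\begin{enumerate}
\item[(1)] With $e_k:=\ve^{-1}(\Delta_kX-a(X_{t_{k-1}},\mu_0)/n)$,
\begin{align}
\sum_{k=1}^n\big|e_k\bm 1_{C_k}-b(X_{t_{k-1}},\sigma_0)\Delta_kW\big|\inp0,\qquad\frac1n\sum_{k=1}^n\bm 1_{C_k^c}\inp0. \label{filter}
\end{align}
\item[(2)] $\displaystyle\sup_{\mu,\sigma}\frac{|\Psi_n(\mu,\sigma)-\Psi_n(\mu_0,\sigma)-\tilde\Psi_n(\mu,\sigma)|}{1+\dn(\mu,\mu_0)^2}\inp0$.
\item[(3)] For each $\mu$, $\log(d\Pb_\mu/d\Pb_{\mu_0})=\tilde\Psi_n(\mu,\sigma_0)$ almost surely on $\Omega_n$.
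\item[(4)] For fixed $\mu_0$, $(\Delta^0_n,\Gamma^0_n)\ind(\Gamma^{1/2}\zeta',\Gamma)$. Here $\Gamma$ is almost surely positive definite and $\zeta'$ is an independent standard normal vector.
\end{enumerate}
\end{Lemma}

The remaining lemmas are deterministic. Fix $\mu_0$ and $\psi$, and let $\mathrm{vol}_n(t)$ be the Lebesgue measure of $\{\mu\in\Theta:\dn(\mu,\mu_0)\le t\}$.

\begin{Lemma}\label{doubling}
There are constants $C$ and $t_0\ge1$ such that, for all large $n$ and all $t\ge1$,
\begin{align*}
\mathrm{vol}_n(t)\le Ct^C\,\mathrm{vol}_n(t_0),\qquad\omega_n(t)\le Ct^C\,\omega_n(t_0).
\end{align*}
Moreover $\omega_n(t_0)\asymp\ve^\kappa$ for a rational number $\kappa\ge0$.
\end{Lemma}

\begin{Lemma}\label{coordinates}
One can choose $F_n^\circ$ and $Z\not\equiv0$ so that the following holds at every interior point $\mu_0$ that satisfies $Z(\mu_0)\ne0$ and \eqref{E}. There is a neighbourhood $U$ of $\mu_0$ on which $v_n$ is a diffeomorphism onto its image for large $n$. For every $M$, its inverse $\vartheta_n$ is eventually defined on $\{|v|\le M\}$. Uniformly on this ball,
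\begin{align*}
\vartheta_n(v)\to\mu_0,\qquad u_n(\vartheta_n(v))\to\Lambda v,\qquad
\frac{\psi(\vartheta_n(v))-\psi(\mu_0)}{\ve^\kappa}\to\ell^\top v,\qquad
\frac{\det\partial_v\vartheta_n(v)}{\det\partial_v\vartheta_n(0)}\to1,
\end{align*}
where $\Lambda$ is a $\nu\times d$ matrix of rank $d$ and $\ell\ne0$.
\end{Lemma}

\section{Proof}
\subsection{Results used in the proof}
\begin{itemize}
\item[(Q1)] \emph{Noether property} \cite[Chapter 5, \S6]{GR}. Let $g_1,g_2,\dots$ be holomorphic on a common neighbourhood of a compact set. There is $k$ such that, near each point of the compact set, every $g_i$ is a linear combination of $g_1,\dots,g_k$ with holomorphic coefficients.

\item[(Q2)] \emph{Resolution of singularities} (Hironaka \cite{H}; see \cite[Theorem 2.8]{W}). Let $g_1,\dots,g_k$ be real analytic near a point of a Euclidean space, none identically zero. There is a proper analytic map from an analytic manifold onto a neighbourhood of this point which is an isomorphism over $\{g_1\cdots g_k\ne0\}$ and has the following property. Each point of the manifold is the origin of a chart in which every $g_i$, and also the Jacobian determinant of the map, is a monomial times a nonvanishing analytic function.

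\item[(Q3)] \emph{Subanalytic functions} \cite{BM,DM}. Let a compact subset of $\R^d\times[0,s_0]$ be defined by finitely many analytic inequalities. Let $\varphi(s)$ be the maximum of the absolute value of an analytic function over its slice at height $s$. Then $\varphi$ is subanalytic. If it is positive for small $s>0$, then $\varphi(s)\sim Cs^k$ as $s\downarrow0$, with $C>0$ and $k\ge0$ rational.

\item[(Q4)] \emph{Moment bounds.} Kunita's inequality \cite[Theorem 4.4.23]{A} gives, for predictable $G$, $p\ge2$ and $j\ge1$,
\begin{align}
\E\sup_{t'\le t}\Big|\int_0^{t'}G\,dB^{\lambda,j}\Big|^p\le C_p\,(t\vee\lambda^{-1})^{p/2-1}\int_0^t\E|G_s|^p\,ds. \label{kunita}
\end{align}
We also use Kolmogorov's criterion. Let a random field on a box, with values in a Banach space, be bounded by $L$ and $L$-Lipschitz in $L^p$, where $p$ exceeds twice the dimension of the box. Then it has a version whose $1/2$-H\"older norm, which includes the supremum norm, is at most $CL$ in $L^p$.

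\item[(Q5)] \emph{Weak convergence} \cite[Theorem 5.4]{KP}. The martingales $(B^{\lambda,1},\dots,B^{\lambda,r},W)$ have bounded second moments and converge in law to $(B,W)$, where $B$ is a Wiener process independent of $W$. Consider equations driven by these martingales and by $t$, with continuous coefficients that converge locally uniformly. If the limit equation has locally Lipschitz coefficients and does not explode, then the solutions converge in law to its solution. We put $B^0_t:=t$.

\item[(Q6)] \emph{Minimax bound} \cite{J}. Let experiments indexed by $v\in\R^d$ have the expansion in Theorem \ref{thm3} (i). For estimators of $\ell^\top v$ and a loss $L$ as in Theorem \ref{thm3} (iv), the limit as $M\to\infty$ of the lower limit of the maximal risk over $|v|\le M$ is at least $\E[L(|\ell^\top\Ic^{-1/2}\zeta|)]$.
\end{itemize}

\subsection{Proof of the main theorems}
\begin{proof}[Proof of Theorem \ref{thm1}]
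By Lemma \ref{ideal}, $\bar\Delta_n$ and $\bar\Gamma_n$ are $O_p(1)$ uniformly in $(\mu,\sigma)$. By Lemma \ref{nondegenerate} and \Aref{a1}, the smallest eigenvalue of the upper left $\nu\times\nu$ block of $\bar\Gamma_n$ is bounded away from zero in probability, again uniformly. Since $|u_n(\mu)|=\dn(\mu,\mu_0)$, the function $\tilde\Psi_n$ obeys the bounds in \eqref{sandwich}. Lemma \ref{ideal} (2) transfers them to $\Psi_n$, with a larger $C$. This proves (i).

Suppose that $\dn(\mu_n,\mu_n')$ is bounded. Apply Lemma \ref{ideal} (3), first with the true value $\mu_n$ and then with the true value $\mu_n'$. The log likelihood ratio is tight under both laws, and this implies mutual contiguity. If $\dn(\mu_n,\mu_n')\to\infty$, the upper bound in \eqref{sandwich} shows that under either law the true value has the larger contrast with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
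The assertion about $\omega_n$ follows from Lemma \ref{doubling} and monotonicity in $t$.

Work on the event \eqref{sandwich}, and split $\Theta$ into the sets $\{j-1\le\dn(\mu,\mu_0)<j\}$. By Lemma \ref{doubling},
\begin{align*}
\int_\Theta\dn(\mu,\mu_0)^l\,e^{\Psi_n(\mu,\sigma)-\Psi_n(\mu_0,\sigma)}\pi(\mu)\,d\mu
&\le\max\pi\sum_{j\ge1}j^le^{C-(j-1)^2/C}\,\mathrm{vol}_n(j)\lesssim\mathrm{vol}_n(t_0),\\
\int_\Theta e^{\Psi_n(\mu,\sigma)-\Psi_n(\mu_0,\sigma)}\pi(\mu)\,d\mu&\ge\min\pi\cdot e^{-C-Ct_0^2}\,\mathrm{vol}_n(t_0).
\end{align*}
The ratio is bounded, which proves (i).

Lemma \ref{doubling} also gives
\begin{align}
|\psi(\mu)-\psi(\mu_0)|\lesssim\ve^\kappa\big(1+\dn(\mu,\mu_0)\big)^C,\qquad\mu\in\Theta. \label{growth}
\end{align}
By (i), $\widehat\psi_n-\psi(\mu_0)=O_p(\ve^\kappa)$ under $\Pb_{\mu_0}$. By contiguity the same holds under $\Pb_{\mu_n}$. Since $\psi(\mu_n)-\psi(\mu_0)=O(\ve^\kappa)$ by \eqref{growth}, (ii) follows.

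For (iii), let $\mu_n$ attain the maximum that defines $\omega_n(t_0)$. If $\psi_n^*-\psi(\mu_0)=o_p(\ve^\kappa)$ under $\Pb_{\mu_0}$, then the same holds under $\Pb_{\mu_n}$. Under this law, therefore, $|\psi_n^*-\psi(\mu_n)|\ge\omega_n(t_0)/2\asymp\ve^\kappa$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $F_n^\circ$, $Z$, $\Lambda$ and $\ell$ from Lemma \ref{coordinates}, and put
\begin{align*}
\xi_n:=\Lambda^\top\Delta_n^0,\qquad\Ic_n:=\Lambda^\top\Gamma_n^0\Lambda,\qquad\Ic:=\Lambda^\top\Gamma\Lambda .
\end{align*}
Since $|v_n(\mu)|\le\dn(\mu,\mu_0)$, condition \eqref{E} and Lemma \ref{coordinates} give, for large $n$,
\begin{align}
\{\mu:\dn(\mu,\mu_0)\le M\}\subset\vartheta_n(\{|v|\le M\}). \label{inclusion}
\end{align}
By the H\"older bounds in Lemma \ref{ideal}, the identity $R(\mu_0)=0$ and Lemma \ref{coordinates},
\begin{align}
\tilde\Psi_n(\vartheta_n(v),\sigma_0)=\xi_n^\top v-\frac12\Ic_n[v^{\otimes2}]+o_p(1) \label{lamn}
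\end{align}
uniformly in $|v|\le M$. Together with Lemma \ref{ideal} (3) and (4), this proves (i).

Next we treat $\widehat\sigma_n$. Lemma \ref{representation}, (Q4) and Theorem \ref{thm2} (i) show that
\begin{align*}
\sup_t\ve^{-1}|\widehat a(X_t)-a(X_t,\mu_0)|=O_p(1).
\end{align*}
With \eqref{filter} we obtain $\sum_k|\widehat e_k-b(X_{t_{k-1}},\sigma_0)\Delta_kW|^2\inp0$. Now $\widehat\sigma_n$ minimizes
\begin{align*}
\frac1n\sum_k|S(X_{t_{k-1}},\sigma)|^2-2\sum_kS(X_{t_{k-1}},\sigma)[\widehat e_k^{\,\otimes2}].
\end{align*}
Write $x_t=x_t(\mu_0)$. By the law of large numbers for the squared Wiener increments, this function converges in probability, uniformly in $\sigma$, to
\begin{align*}
\int_0^1|S(x_t,\sigma)-S(x_t,\sigma_0)|^2\,dt-\int_0^1|S(x_t,\sigma_0)|^2\,dt .
\end{align*}
Hence the distance from $\widehat\sigma_n$ to the compact set $\Sigma_0:=\{\sigma:S(x_t,\sigma)=S(x_t,\sigma_0)\text{ for all }t\}$ tends to zero in probability. For each $\sigma\in\Sigma_0$, the values of $(\bar\Delta_n,\bar\Gamma_n)$ at $(\mu_0,\sigma)$ and at $(\mu_0,\sigma_0)$ differ by $o_p(1)$, by Lemma \ref{representation}. The H\"older bounds make this uniform on $\Sigma_0$ and allow us to insert $\widehat\sigma_n$. By Lemma \ref{ideal} (2), the difference $\Psi_n(\vartheta_n(v),\widehat\sigma_n)-\Psi_n(\mu_0,\widehat\sigma_n)$ thus has the expansion \eqref{lamn} as well.

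By Lemma \ref{coordinates}, the prior density in the variable $v$ is asymptotically constant on $\{|v|\le M\}$. Conditionally on $\vartheta_n(\{|v|\le M\})$, the posterior density of $v$ is therefore proportional to
\begin{align*}
\exp\Big\{\xi_n^\top v-\frac12\Ic_n[v^{\otimes2}]+o_p(1)\Big\}.
\end{align*}
By \eqref{inclusion}, \eqref{growth} and Theorem \ref{thm2} (i), the posterior integral of $1+\ve^{-2\kappa}|\psi-\psi(\mu_0)|^2$ over the complement of this set is at most $M^{-1}O_p(1)$, where the $O_p(1)$ term does not depend on $M$. The sequences $\xi_n$, $\Ic_n$ and $\Ic_n^{-1}$ are tight. Letting $n\to\infty$ and then $M\to\infty$, we obtain (ii) and
\begin{align*}
\ve^{-\kappa}\big(\widehat\psi_n-\psi(\mu_0)\big)=\ell^\top\Ic_n^{-1}\xi_n+o_p(1),\qquad
\ve^{-2\kappa}\widehat s_n^{\,2}=\ell^\top\Ic_n^{-1}\ell+o_p(1).
\end{align*}

Let $(\mu_n)$ be a local sequence. Passing to subsequences, we may assume $v_n(\mu_n)\to v$. Then $\ve^{-\kappa}(\psi(\mu_n)-\psi(\mu_0))\to\ell^\top v$. By (i) and Le Cam's third lemma, $(\Ic_n^{-1}\xi_n-v,\Ic_n)\ind(\Ic^{-1/2}\zeta,\Ic)$ under $\Pb_{\mu_n}$. This proves (iii). The inequality in (iv) follows from (Q6), Lemma \ref{coordinates} and the uniform continuity of $L$. Equality holds for $\widehat\psi_n$ because (iii) applies to every local sequence.
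\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Write $g_\mu:=a(\cdot,\mu)-a(\cdot,\mu_0)$, and apply (Q1) to the components of the functions $\mu\mapsto D_wg_\mu(x_0)$. We obtain a finite set of words such that, if $D_wg_\mu(x_0)$ vanishes for these words, it vanishes for all words. Hence $k_*<\infty$.

Assume \eqref{threshold}. If \eqref{E} fails, then along a subsequence there are $\mu_n\to\mu_*\ne\mu_0$ with $\dn(\mu_n,\mu_0)$ bounded. Choose a word $w$ with $k\le k_*$ nonzero letters and $D_wg_{\mu_*}(x_0)\ne0$. Since $\delta,\eta\to0$,
\begin{align*}
\eta^{-k}f_w(x_0,\mu_n)\to D_wg_{\mu_*}(x_0).
\end{align*}
By \eqref{compare}, $\dn(\mu_n,\mu_0)\gtrsim\eta^{k_*}/\ve\to\infty$, which is a contradiction.

For the converse, $\delta=0$. Under either condition on $c$, the vector field $D_jc_j$ is a combination $\sum_i\beta_{ji}c_i$ near $x_0$, with analytic coefficients. Hence
\begin{align*}
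\Lc_0^{\mu_0}=D_0+\frac{\eta^2}2\sum_{j\ge1}\Big(D_j^2-\sum_{i\ge1}\beta_{ji}D_i\Big).
\end{align*}
By the Leibniz rule, the coefficient of $\eta^l$ in any $f_w$ is a combination of functions $D_{w'}g_\mu$ in which $w'$ has at most $l$ nonzero letters. For a fixed $\mu\ne\mu_0$ with $k(\mu)=k_*$, it follows that $\dn(\mu,\mu_0)\lesssim\eta^{k_*}/\ve$. If \eqref{threshold} fails, this is bounded along a subsequence, and so \eqref{E} fails.
\end{proof}

\subsection{Proof of Lemmas \ref{algebra}--\ref{ideal}}
\begin{proof}[Proof of Lemma \ref{algebra}]
The components of the $f_w$ are polynomials in $\delta$, $\eta$ and derivatives of $a$ and $c$. They therefore extend holomorphically to a common complex neighbourhood of $\mathcal K$. By (Q1) there is $N$ such that, near each point of $\mathcal K$, each of them is a holomorphic combination of the components of $\ff$. Taking real parts and using a smooth partition of unity, we obtain \eqref{adm}.

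We have $\Lc_j^{\mu'}f_w=f_{jw}$. Let the block row $w$ of $A_j$ select the block $jw$ if $\|jw\|\le N$, and let it be $C_{jw}$ otherwise. This proves (1).

For (2), let $\mathcal J_k$ be the set of sums $\sum_{\|w\|\le k}Q_wf_w$, where the $m\times m$ matrices $Q_w$ are analytic near $\mathcal K$, and let $\mathcal J_{-1}=\{0\}$. The operators $\Lc_j$ with $j\ge1$ obey the Leibniz rule, and
\begin{align*}
\Lc_0^{\mu'}(Qf)=Q\,\Lc_0^{\mu'}f+(\Lc_0^{\mu'}Q)f+\sum_{j\ge1}(\Lc_jQ)(\Lc_jf).
\end{align*}
Hence $\Lc_j^{\mu'}\mathcal J_k\subset\mathcal J_{k+\|j\|}$ for all $j\ge0$. Put $G_w:=\Lc_w^\mu a(\cdot,\mu)-\Lc_w^{\mu'}a(\cdot,\mu')$. Then $G_\emptyset=f_\emptyset$, $G_{jw}=\Lc_jG_w$ for $j\ge1$, and
\begin{align*}
G_{0w}=\Lc_0^{\mu'}G_w+\nabla\big(\Lc_w^\mu a(\cdot,\mu)\big)f_\emptyset .
\end{align*}
By induction on the length of $w$, $G_w-f_w\in\mathcal J_{\|w\|-1}$. So $(G_w)_{\|w\|\le N}$ is obtained from $\ff$ by an analytic block triangular matrix with identity blocks on the diagonal. Let $T$ be the inverse of this matrix at $x=x_0$.
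\end{proof}

\begin{proof}[Proof of Lemma \ref{representation}]
We have $\ve\,c\,dJ^\lambda=c\delta\,dt+\eta\sum_{j\ge1}c_j\,dB^{\lambda,j}$. By \eqref{kunita} and Gronwall's inequality, $\|\sup_t|X_t-x_t(\mu_0)|\|_p\lesssim\ve+|\delta|+\eta$. The union of the limit paths is a compact subset of the interior of $K$, so $\Pb(\Omega_n)\to1$.

For a smooth function $f$ with bounded derivatives, put
\begin{align*}
q_f(x,z):=f(x+\ve c(x)z)-f(x)-\ve\nabla f(x)c(x)z .
\end{align*}
Let $\tilde N$ be the compensated jump measure of $J^\lambda$. It\^o's formula reads
\begin{align}
f(X_t)=f(x_0)+\sum_{j=0}^r\int_0^t\Lc_j^{\mu_0}f(X_{s-})\,dB_s^{\lambda,j}+\ve E_t(f), \label{ito}
\end{align}
where
\begin{align*}
E_t(f):={}&\int_0^t\nabla f\,b\,dW+\frac\ve2\int_0^t\mathrm{tr}(S\nabla^2f)\,ds+\ve^{-1}\int_0^t\!\!\int q_f(X_{s-},z)\,\tilde N(ds,dz)\\
&+\ve^{-1}\int_0^t\Big(\lambda\,\E[q_f(x,V_1)]-\frac{\eta^2}2\sum_{j\ge1}\nabla^2f(x)[c_j(x)^{\otimes2}]\Big)\Big|_{x=X_s}ds .
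\end{align*}
Since $|q_f|\lesssim\ve^2|z|^2\|f\|_{C^2}$, Kunita's inequality bounds the third term in $L^p$ by a multiple of $\ve(\lambda^{1/2}+\lambda^{1/p})\|f\|_{C^2}\lesssim\eta\|f\|_{C^2}$. By Taylor's formula and \Aref{a3}, the fourth term is at most a multiple of $\lambda\ve^2\|f\|_{C^3}=\eta^2\|f\|_{C^3}$. Thus $E$ is linear in $f$, and
\begin{align*}
\Big\|\sup_t|E_t(f)|\Big\|_p\lesssim\|f\|_{C^3},\qquad\|E_t(f)-E_{t'}(f)\|_2\lesssim|t-t'|^{1/2}\|f\|_{C^3}.
\end{align*}

Let $R'(\mu)$ solve
\begin{align*}
R'_t(\mu)=\sum_{j=0}^r\int_0^tA_j(X_{s-},\mu)R'_{s-}(\mu)\,dB_s^{\lambda,j}+E_t\big(\ff(\cdot,\mu)\big),
\end{align*}
and put $R:=PR'$. Since $\ff(\cdot,\mu_0)=0$, we have $R(\mu_0)=0$. The matrices $A_j$ and $T$ are bounded and Lipschitz in $\mu$, and so is $\ff(\cdot,\mu)$ in the $C^3$ norm. The stated moment bounds follow from \eqref{kunita} and Gronwall's inequality, applied to the linear equations for $\Phi$ and $R'$ and to their differences in $\mu$. By (Q4) we may choose versions that are continuous in $\mu$.

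By \eqref{ito} and Lemma \ref{algebra} (1), the processes $\ff(X_t,\mu)$ and $\Phi_t(\mu)\ff(x_0,\mu)+\ve R'_t(\mu)$ solve the same linear equation until $X$ leaves $K$. They therefore coincide on $\Omega_n$, and by continuity they do so for all $\mu$ at once. Apply $\ve^{-1}P$ and use Lemma \ref{algebra} (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{nondegenerate}]
Since $T^{-1}$ is bounded, we may replace $\Xi$ by $P\Phi$. Define iterated integrals by $I^\lambda_\emptyset:=1$ and $I^\lambda_{wj}(t):=\int_0^tI^\lambda_w(s-)\,dB_s^{\lambda,j}$. Define $I_w$ in the same way from the Wiener process $B$.

We first show that, almost surely, the functions $I_w$ with $\|w\|\le N$ are linearly independent on $[0,1]$. Choose a sequence of partitions along which the discrete covariations of each $I_w$ with each $B^j$, $j\ge1$, converge uniformly almost surely. The limit is $\int_0^tI_{w'}\,ds$ if $w=w'j$, and zero otherwise. Fix a path for which all these limits hold, and suppose $\sum_wy_wI_w\equiv0$ for some real numbers $y_w$. At $t=0$ we get $y_\emptyset=0$. The discrete covariation is linear, so $\sum_{w'}y_{w'j}I_{w'}\equiv0$ for each $j\ge1$. By induction on $N$, all these $y_{w'j}$ vanish. Differentiating what remains gives $\sum_{w'}y_{w'0}I_{w'}\equiv0$, and the induction hypothesis gives $y_{w'0}=0$. Consequently the smallest eigenvalue $\beta$ of the Gram matrix of $(I_w)_{\|w\|\le N}$ in $L^2[0,1]$ is almost surely positive.

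Let $\tau\in(0,1]$, and let $n$ be so large that $\lambda\tau\ge1$. Iterate \eqref{Phi}, using $(A_jy)_w=y_{jw}$ as long as $\|jw\|\le N$. For every $y\in\R^\nu$ this gives
\begin{align*}
P\Phi_t(\mu)y=\sum_{\|w\|\le N}y_wI_w^\lambda(t)+\mathcal R_t(\mu)y .
\end{align*}
The first sum does not depend on $\mu$. The matrix $\mathcal R$ is a finite sum of iterated integrals, along words of weight $N+1$ or $N+2$, of block rows of the matrices $A_j\Phi$. By \eqref{kunita}, one integration against $B^{\lambda,j}$ multiplies the $L^p$ norm of the supremum over $[0,\tau]$ by at most $C\tau^{\|j\|/2}$. This also applies to differences in $\mu$. By Lemma \ref{representation} and (Q4),
\begin{align*}
\sup_{\mu}\sup_{t\le\tau}|\mathcal R_t(\mu)|=\tau^{(N+1)/2}\,Y_{n,\tau},\qquad\E[Y_{n,\tau}]\le C,
\end{align*}
where $C$ does not depend on $n$, $\tau$ or $\mu_0$.

Let $\beta_{n,\tau}$ be the smallest eigenvalue of the Gram matrix in $L^2[0,1]$ of the functions $t\mapsto\tau^{-\|w\|/2}I_w^\lambda(\tau t)$, $\|w\|\le N$. Its law does not depend on $\mu_0$. For all $\mu$ and all $|y|=1$,
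\begin{align*}
\Big(\frac1\tau\int_0^\tau|P\Phi_t(\mu)y|^2\,dt\Big)^{1/2}\ge\tau^{N/2}\big(\beta_{n,\tau}^{1/2}-\tau^{1/2}Y_{n,\tau}\big).
\end{align*}
By (Q5) and Brownian scaling, $\beta_{n,\tau}\ind\beta$ for each fixed $\tau$. Choose $\chi_0>0$ with $\Pb(\beta^{1/2}\le2\chi_0)<\epsilon'/2$. Then choose $\tau$ with $C\tau^{1/2}/\chi_0<\epsilon'/2$. For large $n$, the last bracket exceeds $\chi_0$ with probability at least $1-\epsilon'$. On this event the integral over $[0,1]$ is at least $\tau^{N+1}\chi_0^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ideal}]
The H\"older bounds follow from Lemma \ref{representation}, the Burkholder--Davis--Gundy inequality and (Q4). The same bounds hold for the sums obtained by freezing the integrands at the times $t_{k-1}$.

(1) Let $J_{k,0}$ be the event that $N^\lambda$ has no jump in $(t_{k-1},t_k]$. On this event, $X$ agrees on the interval with the solution of the equation without jumps that starts from $X_{t_{k-1}}$. The oscillation of that solution is $O(1/n+\ve/\sqrt n)=O(\ve/\sqrt n)$ in every $L^p$. Hence
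\begin{align*}
\Pb(J_{k,0}\setminus C_k)\lesssim n^{-p(1/2-\rho)},\qquad
\E\big[|e_k-b(X_{t_{k-1}},\sigma_0)\Delta_kW|\bm 1_{J_{k,0}}\big]\lesssim n^{-3/2}+\ve/n .
\end{align*}
Both bounds are $o(1/n)$ if $p$ is large. Moreover $\Pb(J_{k,0}^c)\le\lambda/n$, $|e_k|\bm 1_{C_k}\lesssim n^{-\rho}$, and $\Delta_kW$ is independent of $J_{k,0}$. The intervals with jumps therefore contribute $O(\lambda n^{-\rho})=o(1)$ in mean to the first sum in \eqref{filter}, and at most $\lambda/n$ to the second.

(2) On $\Omega_n$, Lemma \ref{representation} shows that $\Psi_n(\mu,\sigma)-\Psi_n(\mu_0,\sigma)$ is given by the formula for $\tilde\Psi_n$, with $\bar\Delta_n$ and $\bar\Gamma_n$ replaced by
\begin{align*}
\sum_k(H^\top S^{-1})_{t_{k-1}}\,e_k\bm 1_{C_k}\qquad\text{and}\qquad\frac1n\sum_k(H^\top S^{-1}H)_{t_{k-1}}\bm 1_{C_k}.
\end{align*}
We have $\sup_{t,\mu}|H_t(\mu)|=O_p(1)$. By \eqref{filter}, these two expressions differ from the frozen sums by $o_p(1)$, uniformly in $(\mu,\sigma)$. By the time regularity in Lemma \ref{representation}, the frozen sums differ from $\bar\Delta_n$ and $\bar\Gamma_n$ by $o_p(1)$ at each $(\mu,\sigma)$. The H\"older bounds make this uniform. Since $|\bar u_n(\mu)|^2=1+\dn(\mu,\mu_0)^2$, the claim follows.

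(3) For fixed $n$ the process $h(\mu)$ is bounded. Change the measure by the density
\begin{align*}
\exp\Big\{\int_0^1h^\top S^{-1}b\,dW-\frac12\int_0^1S^{-1}[h^{\otimes2}]\,dt\Big\},
\end{align*}
with $S$ and $b$ evaluated at $(X_t,\sigma_0)$. By Girsanov's theorem, $W-\int_0^\cdot b^{-1}h\,dt$ becomes a Wiener process, while the compensator of the jump measure is unchanged. So $X$ has law $\Pb_\mu$. The density is a function of $X$, because $W$ can be recovered from the continuous part of $X$. On $\Omega_n$ we insert $h=H\bar u_n$.

(4) Apply (Q5) to the system formed by \eqref{sde}, by \eqref{Phi} with $\mu=\mu_0$, and by the integrals that define $\Delta_n^0$ and $\Gamma_n^0$. In the limit $X$ becomes $x_t=x_t(\mu_0)$, and $\Xi$ becomes $\Xi^*=P\Phi^*T$, where
\begin{align*}
d\Phi_t^*=\sum_{j=0}^rA_j(x_t,\mu_0)\,\Phi^*_t\,dB_t^j,\qquad\Phi_0^*=\mathrm{Id},
\end{align*}
and $A_j$ and $T$ are taken at $\delta=0$, $\eta=0$. Thus $\Gamma=\int_0^1\Xi_t^{*\top}S^{-1}(x_t,\sigma_0)\,\Xi_t^*\,dt$. Since $B$ and $W$ are independent, the limit of $\Delta_n^0$ has the conditional law $\mathcal N(0,\Gamma)$ given $B$. Lemma \ref{nondegenerate} and the portmanteau theorem show that $\Gamma$ is almost surely positive definite.
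\end{proof}

\subsection{Proof of Lemmas \ref{doubling} and \ref{coordinates}}
By \Aref{a5} there is an integer $q\ge1$ such that, with $\ve=s^q$, both $\delta$ and $\eta$ are constant multiples of positive integer powers of $s$. Hence $F_n(\mu)=F(\mu,s)$, where $F$ is a polynomial in $s$ whose coefficients are analytic near $\Theta$. We regard $\dn$, $\mathrm{vol}_n$ and $\omega_n$ as functions of a small continuous variable $s>0$.

\begin{proof}[Proof of Lemma \ref{doubling}]
Since $F$ is Lipschitz in $\mu$, the set $\{\dn(\mu,\mu_0)\le1\}$ contains all points of $\Theta$ within a distance of order $s^q$ from $\mu_0$. The function $\psi-\psi(\mu_0)$ vanishes to finite order along some ray from $\mu_0$ into $\Theta$. Therefore, for some $C_1$,
\begin{align}
\mathrm{vol}_n(1)\gtrsim s^{C_1},\qquad\omega_n(1)\gtrsim s^{C_1}. \label{crude}
\end{align}
Once $t_0$ is fixed, the last assertion of the lemma follows from (Q3).

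At each point of $\Theta\times\{0\}$, apply (Q2) to the functions
\begin{align*}
s,\qquad s^{2q}+|F(\mu,s)-F(\mu_0,s)|^2,\qquad\psi(\mu)-\psi(\mu_0)
\end{align*}
and to the $2d$ affine functions that define $\Theta$. The zero set of their product meets each slice $\Theta\times\{s\}$, $s>0$, in a closed null set. We may ignore it. For $\omega_n$ this uses continuity, at the cost of replacing $t$ by $2t$.

In a chart $y=(y_0,\dots,y_d)$ centred over a point of $\Theta\times\{0\}$ we have
\begin{align*}
|s|\asymp|y^{\alpha}|,\qquad1+\dn(\mu,\mu_0)^2\asymp|y^{-e}|
\end{align*}
with integer multi-indices $\alpha\ge0$ and $e$. The left side of the second relation is at least $1$, so $e\ge0$. We say that the chart is of the first kind if $\alpha_i>0$ implies $e_i>0$. Otherwise it is of the second kind, and we relabel so that $\alpha_0>0$ and $e_0=0$. In that case we multiply $y_0$ by a nonvanishing analytic function, so that $s$ becomes a constant multiple of $y^\alpha$. This preserves the monomial form of the other functions.

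Rescale each chart so that it contains $[-2,2]^{d+1}$. By properness and compactness, the images of finitely many cubes $(-1,1)^{d+1}$ cover $\Theta\times(0,s_0)$ for some $s_0>0$. Each resolved function has a constant sign on each open orthant. Such an orthant is therefore mapped injectively, either into $\Theta\times(0,\infty)$ or into its complement. After reflections, it suffices to bound the contribution of one cube $(0,1)^{d+1}$ for which $(0,2)^{d+1}$ is mapped into $\Theta\times(0,\infty)$.

In a chart of the first kind, $1+\dn^2\gtrsim s^{-1/\max_i\alpha_i}$. If this chart contributes to $\mathrm{vol}_n(t)$ or $\omega_n(t)$, then $s\gtrsim t^{-2\max_i\alpha_i}$. Since $\mathrm{vol}_n$ and $\omega_n$ are bounded, \eqref{crude} gives both inequalities.

In a chart of the second kind, we parametrize the slice at height $s$ by $(y_1,\dots,y_d)$, solving for $y_0$. Lebesgue measure in $\mu$ then has the density $|\mathrm{Jac}|\,y_0/(\alpha_0s)$, where $\mathrm{Jac}$ is the Jacobian determinant in (Q2). This density and $|\psi-\psi(\mu_0)|$ are each comparable to a product of real powers of $s,y_1,\dots,y_d$.

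Let $I:=\{i:e_i>0\}$. A point of the slice in $(0,1)^{d+1}$ with $\dn\le t$ has $y_i\gtrsim t^{-2}$ for all $i\in I$. Replace $(y_i)_{i\in I}$ by any point of $[1,2)^I$, keeping $s$ and the other $y_i$, $i\ge1$, fixed. The coordinate $y_0$ does not increase, so the new point lies in $(0,2)^{d+1}$. At the new point $y^{-e}\le1$, so $\dn\le t_0$ for a constant $t_0$. The density and $|\psi-\psi(\mu_0)|$ at the old point are at most $Ct^C$ times their values at the new point. This gives the inequality for $\omega_n$. Integrating first over $(y_i)_{i\in I}$ and then over the other coordinates gives the inequality for $\mathrm{vol}_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coordinates}]
Consider the minors of the $(\nu+1)\times d$ Jacobian matrix of $(F,\psi)$ with respect to $\mu$. Each minor that is not identically zero has the form $s^o(z(\mu)+O(s))$ with $z\not\equiv0$, and we call $o$ its order. Let $Z$ be the product of all these functions $z$. If $Z(\mu_0)\ne0$, then near $(\mu_0,0)$ each such minor is $s^o$ times a nonvanishing analytic function.

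Perform Gaussian elimination on $\partial_\mu F$ over the field of quotients of polynomials in $s$ with analytic coefficients. At each step choose a pivot of smallest order. The multipliers have nonnegative order, so the elimination does not change the smallest order $o_k$ of the $k\times k$ minors. The orders of the pivots do not decrease. Relabel the rows and columns in the order of the pivots, and let $d_0$ be the rank. Then for $k\le d_0$ the leading $k\times k$ minor $\mathfrak m_k$ has order $o_k$. Put $\mathfrak m_0:=1$ and $o_0:=0$, and write $F^i$ for the components of $F$.

For $k\le\min(d_0,d-1)$, let
\begin{align*}
\mathcal X_k=\partial_{\mu_{k+1}}+\sum_{i\le k}\beta_i(\mu,s)\,\partial_{\mu_i}
\end{align*}
be the vector field that annihilates $F^1,\dots,F^k$. By Cramer's rule, each $\beta_i$ is, up to sign, a $k\times k$ minor of $\partial_\mu F$ divided by $\mathfrak m_k$. So $\mathcal X_k$ is bounded near $\mu_0$, uniformly in small $s$. For $i>k$, the function $\mathcal X_kF^i$ is a $(k+1)\times(k+1)$ minor divided by $\mathfrak m_k$. In particular, $\mathcal X_kF^{k+1}=\mathfrak m_{k+1}/\mathfrak m_k$ for $k<d_0$.

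We claim that
\begin{align}
d_0=d\qquad\text{and}\qquad o_d-o_{d-1}<q. \label{orders}
\end{align}
Otherwise $\mathcal X_kF=O(s^q)$ for $k=\min(d_0,d-1)$. Follow the integral curve of $\mathcal X_k$ from $\mu_0$ for a small fixed time. Then $\mu_{k+1}$ changes by a fixed amount while $\dn(\mu,\mu_0)$ stays bounded, which contradicts \eqref{E}. We take $F_n^\circ:=(F^1,\dots,F^d)$. This choice does not depend on $\mu_0$.

Next we prove by induction on $k$ that the map
\begin{align*}
\mu\mapsto(F^1,\dots,F^k,\mu_{k+1},\dots,\mu_d)
\end{align*}
is injective on a ball $U_k$ around $\mu_0$ that does not depend on small $s>0$. This is trivial for $k=0$. Suppose that it holds for some $k<d$. Let $\mu$ and $\tilde\mu$ lie in a much smaller ball $U_{k+1}$ and have the same image under the map with index $k+1$. Follow $\mathcal X_k$ from $\mu$ for the time $\tilde\mu_{k+1}-\mu_{k+1}$. Since $\mathcal X_k$ is bounded, the curve stays in $U_k$. By the induction hypothesis it ends at $\tilde\mu$. Along the curve $F^{k+1}$ is strictly monotone, and its values at the two ends agree. Hence the time is zero and $\mu=\tilde\mu$. Since $\mathfrak m_d\ne0$, the map $v_n$ is a diffeomorphism on $U:=U_d$.

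By Cramer's rule and \eqref{orders}, $|(\partial_\mu v_n)^{-1}|\lesssim s^{q+o_{d-1}-o_d}\to0$ on $U$. For $|v|\le M$, the solution of $\dot\mu=(\partial_\mu v_n)^{-1}v$ that starts at $\mu_0$ therefore stays within $o(1)$ of $\mu_0$ up to time $1$. Its endpoint is $\vartheta_n(v)$. This proves that $\vartheta_n$ is defined on the ball and gives the first limit. The fourth limit follows from $\det\partial_v\vartheta_n=\ve^d/\mathfrak m_d$.

The entries of $\partial_v(u_n\circ\vartheta_n)=\partial_\mu F\,(\partial_\mu F_n^\circ)^{-1}$ are, up to sign, $d\times d$ minors of $\partial_\mu F$ divided by $\mathfrak m_d$. They are analytic near $(\mu_0,0)$. Their values at this point form a matrix $\Lambda$ whose first $d$ rows are the identity. This gives the second limit.

In the same way, each entry of $\partial_v(\psi\circ\vartheta_n)=s^q\,\partial_\mu\psi\,(\partial_\mu F_n^\circ)^{-1}$ is either zero or an integer power of $s$ times a nonvanishing analytic function. Not all entries are zero, because $\psi$ is not constant. If $o$ is the smallest exponent that occurs, then $s^{-o}(\psi(\vartheta_n(v))-\psi(\mu_0))\to\ell^\top v$ with $\ell\ne0$. By \eqref{E}, injectivity and the second limit, the set $\{\dn(\mu,\mu_0)\le t_0\}$ lies between the images under $\vartheta_n$ of two fixed balls around $0$. Hence $\omega_n(t_0)\asymp s^o$, that is, $s^o=\ve^\kappa$. This gives the third limit.
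\end{proof}

\end{document}
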